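\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Short Proof of Equivariant Structure from Stationary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the theorem of Miyato, Koyama and Fukumizu that an encoder which linearizes every constant-velocity sequence of a torus action is equivariant on each orbit.
The latent transitions at $x$ and at $h\circ x$ agree whenever the velocity is a root of $h$, and the roots of $h$ are dense.
This argument needs no auxiliary lemma, and it removes the uniform continuity assumption.
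We also obtain their companion result, the similarity of the transitions across orbits, by classical averaging in place of character theory.
Finally, the original proof assumes that the group is connected although the statement does not, and we determine exactly which disconnected groups can be allowed.
\end{abstract}

\section{Introduction}

Time sequences are a natural source of information about the symmetry of a dataset.
In \textit{meta-sequential prediction} (MSP), Miyato, Koyama and Fukumizu~\cite{msp} train an encoder so that each constant-velocity sequence is advanced in the latent space by a single matrix.
That matrix is fitted separately for every sequence, so it could depend on the first frame as well as on the velocity.

The main theorem of~\cite{msp}, \textit{intra-orbital homogeneity}, says that it depends on the first frame only through its orbit.
A companion result says that the matrices of different orbits differ by a change of basis.
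The original proof of homogeneity first establishes a three-part lemma on products, powers and inverses of the transition matrices.
It then perturbs the velocity and moves the first frame at the same time, and controls the errors by uniform continuity.

We show that the first frame need not move.
With a different perturbation, the theorem reduces to one line of algebra and the fact that continuous functions which agree on a dense set are equal.
Section~\ref{sec:theory} presents the statements and the idea, and Appendix~\ref{sec:proof} contains the complete proofs.
Appendix~\ref{sec:supp}, on which those proofs do not depend, treats disconnected groups and non-metrizable spaces.
We use no result of~\cite{msp}.

\section{Related works}

Several studies learn a group action that is linear in a latent space, and they differ in what the learner is told.
\cite{cohen} learns representations of compact commutative Lie groups from pairs of images.
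\cite{hae} uses transitions that come with action signals, and \cite{ebc} proves identifiability from collections of pairs that share a group element.
\cite{nft} extends MSP and studies the existence and uniqueness of equivariant encoders, starting from transitions that depend on the group element alone.
Our question is why the dependence on the first frame disappears.

\paragraph{Homogeneity within an orbit}
The closest work, and the only earlier proof we know, is \cite[Proposition~F.1]{msp}.
The idea of perturbing the velocity by a small $n$-th root and then running the sequence for $n$ steps is due to that proof.
Our contribution is to choose the perturbation so that both ends of the run stay fixed.

\paragraph{Rigidity of representations}
It is classical that nearby homomorphisms from a compact Lie group to a Lie group are conjugate~\cite{cf}.
\cite[Proposition~F.3]{msp} proves the case it needs from complete reducibility and the orthogonality of characters.
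We use instead the standard averaged intertwiner of Schur and Weyl; see~\cite{hk} for averaging in the perturbation of representations.
We bound the integrand by a familiar Steinhaus-type argument.
We claim no novelty for either device.

\section{Equivariant structure from the density of roots}\label{sec:theory}

We keep the setting and the notation of~\cite{msp}.

\paragraph{Dataset structure}
A compact Lie group $\G$ with unit $e$ acts on a space $\X$ of observations.
The sequence with first frame $x$ and velocity $g$ is $x,\ g\circ x,\ g^2\circ x,\dots$.
We call $r\in\G$ a \textit{root} of $h\in\G$ if $r^n=h$ for some $n\geq1$.

\paragraph{Linear prediction in the latent space}
An encoder $\Phi:\X\to\R^{a\times m}$ and a transition $M:\G\times\X\to\R^{a\times a}$ form an \textit{exact predictor} if every $\Phi(x)$ has rank $a$, every $M(\cdot,x)$ is continuous, and
\begin{equation}\label{eq:pred}
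M(g,x)\,\Phi(g^k\circ x)=\Phi(g^{k+1}\circ x)\qquad\text{for all } g\in\G,\ x\in\X,\ k=0,1,2,\dots
\end{equation}
The rank condition gives $\Phi(x)$ a right inverse, so we may cancel it on the right.
We say that $M$ has \textbf{intra-orbital homogeneity} if $M(g,h\circ x)=M(g,x)$ for all $g$, $h$ and $x$.

\subsection{From one sequence to its orbit}

\begin{proposition}\label{prop:intra}
If $\G$ is connected and commutative, every exact predictor has intra-orbital homogeneity.
\end{proposition}

To compare $x$ with $h\circ x$, we ask which velocities put both frames on one sequence.
Every root of $h$ does, so the two frames have the same transition at every such velocity.
On a torus the $n$-th roots of $h$ form a grid of mesh $1/n$, and continuity covers all the remaining velocities.

\subsection{From one orbit to another}

\begin{proposition}\label{prop:inter}
Suppose that an exact predictor has intra-orbital homogeneity, that $\X$ is connected, and that $M$ is continuous in $x$.
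Then any two of the maps $M(\cdot,x)$ differ by a change of basis.
\end{proposition}

Here $\G$ need not be commutative.
For $y$ near $x$, the change of basis is the average of $M(h,y)M(h,x)^{-1}$ over $h\in\G$.

\section{Discussion \& Limitations}\label{sec:discussion}

\paragraph{Why is the proof shorter?}
The proof in~\cite{msp} uses the velocity $gh^{1/n}$, which carries $g^{-n}\circ x$ to $h\circ x$ in $n$ steps.
That starting frame has to be related back to $x$, which is done through identities for inverses and negative powers.
It also varies with $n$, which is why the continuity has to be uniform in the frame.
A root of $h$ carries $x$ itself to $h\circ x$, so neither issue arises.
In exchange, we make use of the compactness of $\G$, a hypothesis that the original argument for homogeneity leaves unused.

\paragraph{Is connectedness of the group needed?}
Propositions~3.1 and~F.1 of~\cite{msp} are stated for a compact commutative Lie group, but the proof there begins by using connectedness.
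Some such condition is necessary.
Let $\G=\X=(\Z/2)^2$ act on itself by translation, and put
\begin{equation}\label{eq:example}
\Phi(u,v)=\operatorname{diag}\bigl((-1)^u,(-1)^v,(-1)^{uv}\bigr),\qquad M(g,x)=\Phi(g+x)\Phi(x)^{-1}.
\end{equation}
Since $g+g=0$ and $M(g,x)^2=I$, Eq.~\eqref{eq:pred} holds.
There is only one orbit, yet the last entry of $M((1,0),(u,v))$ is $(-1)^v$.
Proposition~\ref{prop:components} shows that the statement as printed holds exactly when the group of components is cyclic, so the root argument reaches every group for which it is true.

\paragraph{Towards full equivariance}
Like the theory in~\cite{msp}, our results concern exact prediction at every velocity and every first frame.
They do not explain the empirical finding there that trained models have nearly the same transitions on different orbits.

\appendix
\part*{Appendix}

\section{Formal statements and proofs}\label{sec:proof}

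We begin with the main theorem.
Recall that a compact connected commutative Lie group is a torus $\R^d/\Z^d$ \cite[Section~I.3]{btd}.
No topology on $\X$ is needed here.

\begin{proposition}[Intra-orbital homogeneity]\label{prop:intra_formal}
Let a compact connected commutative Lie group $\G$ act on a set $\X$.
Suppose that \eqref{eq:pred} holds and that, for each $x$, the matrix $\Phi(x)$ has rank $a$ and the map $M(\cdot,x)$ is continuous.
Then
\[
M(g,x)=M(g,h\circ x)\qquad\text{for all } g,h\in\G,\ x\in\X.
\]
\end{proposition}

\begin{proof}
Fix $h$ and $x$.
If $r^n=h$ with $n\geq1$, then \eqref{eq:pred}, used at $x$ with $k=n$ and at $h\circ x$ with $k=0$, gives
\[
M(r,x)\,\Phi(h\circ x)=\Phi(rh\circ x)=M(r,h\circ x)\,\Phi(h\circ x).
\]
Cancelling $\Phi(h\circ x)$, we see that the continuous maps $M(\cdot,x)$ and $M(\cdot,h\circ x)$ agree at every root of $h$.
These roots are dense in $\G=\R^d/\Z^d$: if $\theta\in\R^d$ represents $h$, then $(\theta+j)/n$ represents a root for every $j\in\Z^d$ and $n\geq1$.
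Hence the two maps are equal.
\end{proof}

We turn to the comparison of different orbits.
The encoder in~\cite{msp} is a homeomorphism onto a subset of $\R^{a\times m}$, so we take $\X$ to be a metric space; Proposition~\ref{prop:general} covers arbitrary topological spaces.
Continuity of $M(\cdot,x)$ remains in force.\footnote{It is used in the proof of \cite[Proposition~F.3]{msp}, though not repeated in the statement, and it cannot be dropped.
Let $\R/\Z$ translate the second factor of $\X=\R\times\R/\Z$, and take a nonzero additive map $\varphi:\R/\Z\to\R$.
Then $\Phi(s,\theta)=\exp(s\varphi(\theta))$ has the $1\times1$ transitions $\exp(s\varphi(g))$, which vary with $s$.}

\begin{proposition}[Similarity across orbits]\label{prop:inter_formal}
Let a compact Lie group $\G$ act on a connected metric space $\X$, and let $(\Phi,M)$ be an exact predictor with intra-orbital homogeneity.
If every $M(g,\cdot)$ is continuous, then for all $x,x'\in\X$ there is $P\in GL(a,\R)$ with
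\[
PM(g,x)P^{-1}=M(g,x')\qquad\text{for all } g\in\G.
\]
\end{proposition}

\begin{proof}
Write $M_x=M(\cdot,x)$. By \eqref{eq:pred} and homogeneity, $M_x(e)=I$ and
\begin{equation}\label{eq:rep}
M_x(g)M_x(h)\Phi(x)=M(g,h\circ x)\Phi(h\circ x)=M_x(gh)\Phi(x),
\end{equation}
so each $M_x$ is a representation.
Fix $x$, let $\mu$ be the Haar probability measure on $\G$, and put
\[
P(y)=\int_\G M_y(h)M_x(h^{-1})\,\mu(dh).
\]
The substitution $h\mapsto g^{-1}h$ gives $M_y(g)P(y)=P(y)M_x(g)$.
Also $P(x)=I$, and $P$ is continuous at $x$, as we check below.
Thus $P(y)$ is invertible for $y$ near $x$.
The classes of the relation ``$M_x$ is similar to $M_y$'' are therefore open, and since $\X$ is connected there is only one.

Continuity of $P$ is immediate if $M$ is jointly continuous.
In general, let $y_n\to x$.
By dominated convergence, it suffices to bound $\|M_{y_n}(g)\|_F$ independently of $n$ and $g$.
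The closed sets $K_c=\{h:\sup_n\|M_{y_n}(h)\|_F\leq c\}$ increase to $\G$, so $\mu(K_c)>1/2$ for some $c$.
For any $g$, the set $gK_c^{-1}$ has the same measure and hence meets $K_c$.
So $g$ is a product of two elements of $K_c$, and $\|M_{y_n}(g)\|_F\leq c^2$.
\end{proof}

\section{Supplemental results}\label{sec:supp}

\subsection{Disconnected groups}

\begin{proposition}\label{prop:components}
Let $\G$ be a compact commutative Lie group with identity component $\G_0$.
If $\G/\G_0$ is cyclic, every exact predictor has intra-orbital homogeneity.
Otherwise there is an exact predictor without it, with $\X$ finite, $M$ uniformly continuous and $m>a$.
\end{proposition}

\begin{proof}
Suppose that the component $C$ generates $\G/\G_0$, and fix $g\in C$ and $h\in\G$.
For infinitely many $n\geq 1$, the element $g^{-n}h$ lies in $\G_0=\R^d/\Z^d$.
Represent it by $\theta_n\in[0,1)^d$, and let $u_n$ be the class of $\theta_n/n$.
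Then $(gu_n)^n=h$ and $gu_n\to g$, so the proof of Proposition~\ref{prop:intra_formal} shows that $M(g,\cdot)$ is constant on orbits.
This property of $g$ passes to products, because \eqref{eq:pred} with $k=0$ gives $M(gg',x)=M(g,g'\circ x)M(g',x)$.
Every element of $\G$ is a product of elements of $C$, which proves the first claim.

If the finite commutative group $\G/\G_0$ is not cyclic, it maps onto $(\Z/p)^2$ for some prime $p$.
By letting $\G$ act through this quotient, we may assume that $\G=(\Z/p)^2$ acts on itself by translation.
For $p=2$ we use \eqref{eq:example}.
For odd $p$, let $\omega=\exp(2\pi i/p)$ and take the Weyl shift-and-phase operators on $\mathbb{C}^p\cong\R^{2p}$,
\[
\Phi(u,v)\,\mathbf{e}_j=\omega^{uv+2vj}\,\mathbf{e}_{j+u},\qquad j\in\Z/p.
\]
For $g=(u,v)$ and $x=(u',v')$, evaluation on $\mathbf{e}_j$ gives $\Phi(g+x)=M(g,x)\Phi(x)$ with $M(g,x)=\omega^{uv'-u'v}\Phi(g)$.
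This matrix is unchanged by $x\mapsto g+x$, so \eqref{eq:pred} holds.
For $g=(1,0)$ it depends on $v'$, so homogeneity fails.
In both cases, appending a zero column to $\Phi$ makes $m>a$.
\end{proof}

\subsection{Non-metrizable observation spaces}

For this case alone we use two textbook facts about a compact connected Lie group: every element lies in a torus \cite[Section~IV.1]{btd}, and continuous finite-dimensional real representations with the same character are similar \cite[Sections~II.4 and~II.6]{btd}.

\begin{proposition}\label{prop:general}
If $\G$ is connected, as in \cite[Proposition~F.3]{msp}, then Proposition~\ref{prop:inter_formal} holds for every connected topological space $\X$.
\end{proposition}

\begin{proof}
By \eqref{eq:rep}, each $M_x$ is a representation.
If $g^n=e$, then $\operatorname{tr}M_x(g)$ is a sum of $a$ complex $n$-th roots of unity.
As a continuous function of $x$ with finitely many values, it is constant.
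The roots of $e$ are dense in every torus, and hence in $\G$.
So all the $M_x$ have the same character, and they are similar.
\end{proof}

\end{document}
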